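# The Price of Ruling Out Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Vassend (2019) holds that updating should not depend on the order in which the evidence is evaluated, and also that it is sometimes reasonable to give poor hypotheses probability 0. I determine how far these demands can be reconciled for finitely many hypotheses and bounded real-valued evidential scores. I consider continuous updating rules that are uniformly consistent on i.i.d. data and that remember their posterior, the number of observations, and $d$ further real numbers. Suppose that, for an open set of observations, repeating the observation eventually leaves $k>d$ hypotheses with probability 0. I prove that the worst-case total variation distance between the posteriors produced by two orderings of the same evidence is then at least $(k-d)/(k-d+1)$, and I construct rules that come arbitrarily close to this bound. If $k\le d$, order can be made irrelevant. In particular, without extra memory, ruling out even one hypothesis costs $1/2$.

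## 1 Introduction

Two things are commonly wanted from an updating rule. First, the same pieces of evidence should lead to the same conclusion, whichever of them we happen to evaluate first. Second, a hypothesis that keeps performing badly should eventually be dropped. Bayesian updating with positive likelihoods delivers the first but not the second, since it satisfies *Regularity*: no hypothesis ever receives probability 0.

Vassend (2019) offers a framework that is meant to have room for both. Appealing to the arbitrariness of the order of evaluation, he derives two rules. *Inferential updating* multiplies the prior by an evidential score and rescales. *Predictive updating* adds the score to the prior, shifts the results, and cuts them off at 0. The second rule gives up Regularity, which he argues is appropriate when the aim is prediction.

As we will see, predictive updating does depend on order. One might hope that a more careful rule, perhaps one outside Vassend's framework, would drop hypotheses while depending on order only slightly. I show that this hope fails, and I find the exact amount by which it fails.

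Call the largest total variation distance between the posteriors that a rule produces on two orderings of the same evidence its *order effect*. Call a real number that the rule stores alongside its posterior a *register*. With the definitions of Section 3.1, the result is this:

> **The price of ruling out hypotheses.** *Suppose there are $n$ hypotheses with scores in $[0,1]$. Let $1\le k\le n-1$, $d\ge0$ and $m=\max\{k-d,0\}$. Consider the continuous, uniformly consistent rules that have $d$ registers, may use the number of observations, and rule out $k$ hypotheses under repetition of any observation from some open set. The infimum of their order effects is*
> $$\frac{m}{m+1}.$$

The price does not depend on $n$. Each register pays for exactly one discarded hypothesis, and the first hypothesis that is not paid for raises the order effect from 0 to $1/2$. A rule that remembers only its posterior and rules out nine hypotheses must sometimes give a hypothesis probability at most $0.1$, although it gives that hypothesis probability nearly 1 on a rearrangement of the same evidence.

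Section 2 examines predictive updating. Section 3 defines the class of rules, states the lower bound, and describes rules that match it. Section 4 discusses the assumptions and earlier work. The proofs of the two bounds are in the appendices.

## 2 Why predictive updating depends on order

Let the hypotheses be $H_1,\dots,H_n$. I identify an *observation* with its vector of evidential scores $e\in Q=[0,1]^n$, where higher scores are better. A *record* $w$ is a finite sequence of observations, $S(w)$ is their sum, and $e^{[t]}$ is the record consisting of $t$ copies of $e$. Rearranging a record leaves the scores themselves unchanged, so only the order of evaluation is at issue.

Inferential updating, with evidential measure $\exp(e_i)$, makes the posterior of $H_i$ proportional to its prior times $\exp S_i(w)$. Order is plainly irrelevant. Predictive updating, with evidential measure $ae_i$ for a constant $a>0$, replaces $p$ by

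$$p_i'=\max\{0,\;p_i+ae_i+\tau\},\tag{2.1}$$

where $\tau$ makes the entries sum to 1. This is Euclidean projection onto the probability simplex, as in online gradient descent (Zinkevich, 2003).

Suppose $e_i$ exceeds every other score by at least $\gamma>0$, and put $y=ae_i+\tau$. If $y\ge a\gamma/2$, then $p_i$ rises by at least $a\gamma/2$. Otherwise every other $p_j$ falls by at least $\min\{p_j,a\gamma/2\}$. In either case $p_i$ rises by at least $\min\{1-p_i,a\gamma/2\}$. So $\lceil 2/(a\gamma)\rceil$ repetitions of $e$ give $H_i$ probability 1, from any prior.

Now take long enough runs of $(1,0,\dots,0)$ and of $(0,1,0,\dots,0)$. Evaluated in that order, they make $H_2$ certain. Evaluated in the reverse order, they make $H_1$ certain. The order effect is therefore 1, the largest possible value. This escapes the derivation in Vassend's Section 3.2 because the commutation requirement there is placed on the rescaling of the scores, and not on the cut-off at 0.

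The example suggests that the trouble is a loss of information. A probability of 0 does not say how badly a hypothesis has done. But a rule might store that information elsewhere, for instance in the small probabilities of other hypotheses, so a general argument is needed.

## 3 Deriving the price

### 3.1 The rules under consideration

Let $\Delta$ be the set of probability vectors on the hypotheses.

> **Updating rule with $d$ registers.** A *state* is a point of $\Delta\times\mathbb R^d$. The rule begins in a fixed state. On receiving its $t$-th observation, it moves to a state that is a continuous function of that observation and the previous state. The function may depend on $t$, and need only be defined on states that can occur.

I write $s(w)$ for the state after the record $w$, and $p(w)$ for its first component, the posterior. The rule need not split into a combination step and a normalization step, and it need not be monotone or treat the hypotheses symmetrically. Both of Vassend's rules have $d=0$.

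A rule that ignores the evidence has no order effect, so we must require that the rule learn.

> **Uniform consistency.** Let the observations be drawn independently from a distribution on $Q$ under which the expected score of some $H_i$ exceeds all the others by at least $\gamma$. Then the expected value of $1-p_i(w)$ tends to 0 as the length of $w$ grows. For each $\gamma>0$, the convergence is uniform over all such distributions.

No rate is demanded. Inferential updating from a positive prior qualifies, by Hoeffding's inequality.

> **Ruling out.** A rule *rules out $k$ hypotheses* if there is a nonempty open set $O\subset(0,1)^n$ such that, for each $e\in O$, the posterior $p(e^{[t]})$ has at least $k$ zero entries for all sufficiently large $t$.

This asks very little. The rule has to discard hypotheses only when the evidence is perfectly unanimous. It may take as long as it likes, and the discarded hypotheses may vary with $e$ and $t$. Any rule that almost surely ends up with $k$ zeros on every i.i.d. source with distinct expected scores meets the condition.

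> **Order effect.** The order effect $\Omega$ is the supremum of $\frac12\sum_i|p_i(w)-p_i(w')|$ over all records $w$ and all rearrangements $w'$ of $w$.

### 3.2 The lower bound

Up to a common additive constant, an observation has $n-1$ degrees of freedom. A state with $k$ zero probabilities has only $n-1-k+d$. If $m=k-d$ is positive, some records must therefore lead to the same state. That alone would not determine the price. We need to know how many different hypotheses could turn out to be the winner, given what the rule has forgotten.

> **Forgetting lemma.** *Suppose a rule with $d$ registers rules out $k>d$ hypotheses, and let $m=k-d$. Then there are observations $a^0,\dots,a^m$, distinct indices $i_0,\dots,i_m$, a vector $z\in\mathbb R^n$, and observations $a_t^j\to a^j$, defined for an infinite set of times $t$, such that:*
>
> 1. *For each such $t$, the $m+1$ records $(a^j_t)^{[t]}$ all lead to the same state.*
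> 2. *For each $j$, the vector $a^j+z$ has its unique largest coordinate at $i_j$.*

The proof is in Appendices A and B. Think of $z$ as evidence that arrives later. Once it has arrived, there are $m+1$ records, each with a different winner, which the rule cannot tell apart. One of these winners must receive probability at most $1/(m+1)$. On the other hand, the later evidence can be chosen so that each record, when shuffled, looks like an i.i.d. sample, and on such a sample the rule has to recognize the winner. Appendix C turns this into a proof of the following.

> **Lower bound.** *Suppose a uniformly consistent rule with $d$ registers rules out $k>d$ hypotheses, and let $m=k-d$. For every $\varepsilon>0$ there are a record $w$, a rearrangement $w'$ of it, and an index $i$ such that*
> $$p_i(w)\le\frac1{m+1}\qquad\text{and}\qquad p_i(w')\ge1-\varepsilon.$$
> *Hence $\Omega\ge m/(m+1)$.*

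### 3.3 Rules that match the bound

Section 2 might suggest that the true price is always 1. It is not, because a rule that has forgotten something can respond by suspending judgment. The difficulty is that it must also stop suspending judgment eventually, must do so continuously, and has no spare register in which to note what it has forgotten.

> **Matching rules.** *Let $1\le k\le n-1$, $d\ge0$, $m=\max\{k-d,0\}$ and $\varepsilon>0$. There is a uniformly consistent rule with $d$ registers such that:*
>
> 1. *For every observation $e$ with a unique largest score, $p(e^{[t]})$ has at least $k$ zero entries for all sufficiently large $t$.*
> 2. *$\Omega\le m/(m+1)+\varepsilon$. If $m=0$, then $\Omega=0$.*

The rule keeps exact track of the relative scores of $n-m$ hypotheses and treats them as a single contestant, competing against the other $m$. At any time it follows just one of these $m+1$ contestants, and it keeps lower bounds on that contestant's leads over the rest. Unless the bounds prove that the contestant is ahead, probability is divided almost equally among all $m+1$. At increasingly rare intervals, an unproven contestant is replaced by the next in line.

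The true leader thus always receives about $1/(m+1)$ or more, in every ordering. Under i.i.d. data it is eventually followed for long enough to prove its lead. The construction is in Appendices D and E. Together, the lower bound and the matching rules establish the result stated in the introduction.

## 4 Discussion of the result

### 4.1 The role of the assumptions

Continuity cannot be dropped. For $n\ge3$, a discontinuous rule could put probability $1-\eta$ on a current leader and $\eta$ on one other hypothesis, where $\eta\in(0,1/(t+1))$ encodes all of $S(w)$ in its digits. This rule is uniformly consistent, is independent of order, and rules out $n-2$ hypotheses without registers.

Consistency cannot be dropped either, as a constant rule shows. But the forgetting lemma does not use it. Choose a positive integer $M$ and $v\in Q$ so that $Mv-z$ is a constant vector, and append $v^{[Mt]}$ to the records in the lemma. It follows that *every* continuous rule that rules out $k>d$ hypotheses sometimes gives probability at most $1/(m+1)$ to a hypothesis whose lead is a fixed positive fraction of the length of an arbitrarily long record. This applies to predictive updating, which with a fixed constant $a$ is not consistent, since a short unlucky run always overturns its verdict.

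The matching rules show that the lower bound cannot be raised, and I do not propose them for practical use. They learn very slowly, and they use the number of observations, which would take one more register to store. When $m\ge1$, I have shown that they keep hypotheses at 0 only under repeated observations. Requiring the same under noisy data leaves the lower bound intact, but I do not know whether it remains sharp. Nor do I know whether the lower bound holds if consistency is not uniform.

### 4.2 The relationship to earlier work

Exact independence of order has been studied extensively. Wagner (2002) treats it for probability kinematics, and Pettigrew and Weisberg (2025) for pooling. Cripps (2018) and Chauvin (2021) give conditions under which rules that are indifferent to the division or the order of the evidence are Bayesian up to a relabeling of beliefs. Lee and Toner (2026) show that order-invariant gradient learners must have an exponential-family form, and they leave approximate invariance open in their setting. These results say which rules have no order effect. The present result covers all continuous, uniformly consistent rules and says how large the effect must be.

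The memory model is close to that of Jenkinson Alvarez (2026), who also counts continuous real coordinates and allows a free clock. He finds the dimension needed for exact continued learning in regression and attention, using the classical device of giving two indistinguishable histories a common continuation. I use that device too, but the constant $m/(m+1)$ requires $m+1$ suitably placed histories, as well as a construction showing that one cannot force more. Memory bounds for prediction with expert advice, such as those of Srinivas et al. (2022), concern bits and regret.

Several ingredients are borrowed. Appendix A is a variant, for compact sets, of the link between tropical rank and dimension in Develin, Santos, and Sturmfels (2005, Theorem 4.2). Appendix B uses Gromov's (2003) waist inequality, transported to a cube as in Klartag (2017). The capped sums in Appendix D resemble those of Page (1954). To my knowledge, neither the lower bound nor the matching construction has appeared before.

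## 5 Conclusion

Vassend presents Regularity as a constraint that we may keep or abandon according to our purpose. For continuous, uniformly consistent rules, abandoning it in the sense of Section 3.1 has a definite cost. We can pay in memory, with one real number for each hypothesis ruled out. Or we can pay in dependence on order, at a price of $m/(m+1)$ for $m$ hypotheses not covered by memory. No rule in this class gets by with an order effect strictly between 0 and $1/2$ unless it has enough memory to avoid order effects altogether.

## Appendix A. Sets with many potential winners

Here I prove the geometric fact behind the forgetting lemma. Call a set *thin* if it is contained in finitely many affine subspaces of dimension at most $m-1$, where $1\le m\le n-1$.

> **Winners lemma.** *Suppose $G\subset Q$ is not thin and the last coordinate is constant on $G$. Then there are $a^0,\dots,a^m\in G$, distinct indices $i_0,\dots,i_m$, and $z\in\mathbb R^n$ such that $a^j+z$ has its unique largest coordinate at $i_j$.*

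I use the lemma of Knaster, Kuratowski, and Mazurkiewicz (1929) in the following form. If open sets $Z_i$, one for each vertex, cover a simplex, and each $Z_i$ misses the facet opposite vertex $i$, then the $Z_i$ have a common point. (Shrinking the cover to a closed cover reduces this to the usual statement.)

*Proof.* For a set $I$ of $m+1$ indices, call $z\in\mathbb R^I$ a *tie vector* if, for every $x\in G$, the maximum of $x_i+z_i$ over $i\in I$ is attained at least twice.

Suppose every $I$ has a tie vector $z^I$. Given $x\in G$, select a tied pair $\{i,j\}$ in each $I$, so that

$$x_i-x_j=z^I_j-z^I_i.\tag{A.1}$$

The selected pairs form a graph on $\{1,\dots,n\}$ with an edge inside every set of $m+1$ vertices. This graph has at most $m$ components. The equations (A.1), together with the fixed value of $x_n$, therefore confine $x$ to an affine subspace of dimension at most $m-1$. There are only finitely many possible selections, so $G$ is thin, which is a contradiction.

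Hence some $I$ has no tie vector. For $i\in I$, let $Z_i$ be the set of $z\in\mathbb R^I$ for which some $x\in G$ makes $x_i+z_i$ the unique maximum over $I$. These sets are open and cover $\mathbb R^I$.

Restrict them to the simplex $\{z\ge0:\sum_i z_i=m+1\}$. If $z_i=0$, then some other $z_j$ exceeds 1, so $x_j+z_j>x_i+z_i$ for every $x\in Q$, and $z\notin Z_i$. Thus some $z$ in the simplex belongs to every $Z_i$. Extend it by setting $z_i=-2$ outside $I$, so that no index outside $I$ can be maximal. The points of $G$ that witness $z\in Z_i$ are the required $a^j$. ∎

## Appendix B. Proof of the forgetting lemma

Write $\Gamma_D$ for standard Gaussian measure on $\mathbb R^D$, and $N_r(F)$ for the closed $r$-neighborhood of a set $F$. I rely on the following result (Gromov, 2003; see Klartag, 2017, Theorem 1.1).

> **Waist inequality.** *If $1\le\ell\le D$ and $f:\mathbb R^D\to\mathbb R^\ell$ is continuous, then some fiber $L=f^{-1}(y)$ satisfies $\Gamma_D(N_r(L))\ge\Gamma_\ell(N_r(\{0\}))$ for all $r>0$.*

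**Step 1: a common cube.** For each $T$, the set of $e$ such that $p(e^{[t]})$ has at least $k$ zeros for all $t\ge T$ is closed. These sets cover $O$, so by Baire's theorem one of them has nonempty interior. Inside it, choose a closed axis-parallel cube $P$ of dimension $n-1$ on which the last coordinate is constant. From now on $t\ge T$, and neighborhoods and volumes are taken in the affine hull of $P$.

**Step 2: counting coordinates.** Put $\ell=n-1-m=(n-1-k)+d$. Define a continuous map $g_t:P\to\mathbb R^\ell$ by listing the $d$ registers of $s(e^{[t]})$ together with the numbers

$$\sum_{i=1}^n i^h\,p_i(e^{[t]}),\qquad h=1,\dots,n-1-k.$$

If a probability vector is known to vanish on a given set $J$ of $k$ indices, these numbers determine it, because Vandermonde matrices are invertible. So every fiber of $g_t$ is a union of compact pieces, one for each $J$ and possibly empty, and $s(e^{[t]})$ is constant on each piece.

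**Step 3: a large fiber.** There is a constant $c>0$, independent of $t$, such that $g_t$ has a fiber $F_t$ with

$$\operatorname{vol}N_r(F_t)\ge c\,r^\ell\qquad(0<r\le1).\tag{B.1}$$

If $\ell=0$, take $F_t=P$. Otherwise, let $\Psi:\mathbb R^{n-1}\to P$ apply the normal distribution function to each coordinate and then rescale to $P$. This map is 1-Lipschitz and carries $\Gamma_{n-1}$ to normalized volume on $P$. Apply the waist inequality to $g_t\circ\Psi$, obtaining $L$ and $y$, and put $F_t=g_t^{-1}(y)$. Then $N_r(L)\subset\Psi^{-1}(N_r(F_t))$, which gives (B.1).

**Step 4: passing to the limit.** Write $F_t^J$ for the pieces of $F_t$. Pass to an infinite set of times along which each $F_t^J$ is either always empty or converges in the Hausdorff metric to a compact set $F^J$. Let $F$ be the union of the limits. For fixed $r$, the set $N_{2r}(F)$ contains $N_r(F_t)$ for large $t$. Hence $\operatorname{vol}N_{2r}(F)\ge cr^\ell$.

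If $F$ were thin, this volume would be $O(r^{(n-1)-(m-1)})=O(r^{\ell+1})$ as $r\to0$. So $F$ is not thin, and therefore some $F^J$ is not thin. Apply the winners lemma to this $F^J$, and choose $a_t^j\in F_t^J$ converging to $a^j$. Step 2 gives the first claim of the forgetting lemma, and the winners lemma gives the second. ∎

## Appendix C. Proof of the lower bound

Take the objects supplied by the forgetting lemma. Choose a positive integer $M$ and an observation $v\in Q$ such that

$$Mv+\sum_{l=0}^m a^l-z\quad\text{is a constant vector.}\tag{C.1}$$

For one of the times $t$ in the lemma, let $u$ be a random record containing $N_l$ copies of $a_t^l$ for each $l$, and $N_*$ copies of $v$. The counts are independent and Poisson, with mean $t$ for each $N_l$ and mean $Mt$ for $N_*$. Let $w_j$ be $(a_t^j)^{[t]}$ followed by $u$. For every value of $u$, the records $w_0,\dots,w_m$ have the same posterior.

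Let $\operatorname{err}_j(w)$ be the minimum of $1-p_{i_j}(w')$ over rearrangements $w'$ of $w$. I claim that $\mathbb E\operatorname{err}_j(w_j)\to0$.

Let $\tilde w_j$ be like $w_j$, except that the count $t+N_j$ is replaced by an independent Poisson variable of mean $2t$. For every integer $r\ge0$,

$$\frac{\Pr[\mathrm{Poisson}(t)=r]}{\Pr[\mathrm{Poisson}(2t)=t+r]}=\frac{\exp(t)\,(t+r)!}{r!\;2^{t+r}\,t^t}<2.\tag{C.2}$$

Indeed, increasing $r$ by one multiplies the ratio by $(t+r+1)/(2r+2)$, so the ratio is largest at $r=t$. There Stirling's bounds show that it is at most $\sqrt2\exp(1/(24t))$. Since $\operatorname{err}_j$ depends only on the counts, (C.2) gives

$$\mathbb E\operatorname{err}_j(w_j)\le2\,\mathbb E\operatorname{err}_j(\tilde w_j).$$

The counts in $\tilde w_j$ are distributed like those of an i.i.d. sample whose size is Poisson with mean $(m+2+M)t$. The sampling distribution gives weights proportional to $2$ to $a_t^j$, to $1$ to each other $a^l_t$, and to $M$ to $v$. By (C.1), its mean converges to $(a^j+z)/(m+2+M)$ plus a constant vector. So for large $t$, coordinate $i_j$ leads by a fixed positive margin.

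The error in the best order is at most the error in the sampled order, and the sample size tends to infinity in probability. Uniform consistency therefore gives $\mathbb E\operatorname{err}_j(\tilde w_j)\to0$, which proves the claim.

For large $t$, some value of $u$ thus has $\sum_j\operatorname{err}_j(w_j)\le\varepsilon$. The indices $i_0,\dots,i_m$ are distinct, so the common posterior gives some $H_{i_j}$ probability at most $1/(m+1)$. A rearrangement of $w_j$ gives the same hypothesis probability at least $1-\varepsilon$. ∎

## Appendix D. Following one contestant at a time

This appendix builds the main component of the matching rules. Fix $m\ge1$ and $0<\varepsilon<1$. Contestants $0,\dots,m$ have running totals $X_i(t)$, which start at 0 and grow at each time by increments $\delta_i\in[0,1]$.

> **Certificate lemma.** *There are probability vectors $q(t)$ on the contestants, each a continuous, time-dependent function of $q(t-1)$ and the latest increments, such that:*
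>
> 1. *Every contestant $i$ whose total is maximal has $q_i(t)\ge(1-\varepsilon)/(m+1)$.*
> 2. *For each $\gamma>0$ and $T$ there is a $T'$ with the following property. If $\nu_i\ge\nu_j+\gamma$ for all $j\ne i$, and $|X_j(t)-t\nu_j|\le t^{2/3}$ for all $j$ and all $t\ge T$, then $q_i(t)\ge1-mt^{-1/4}$ for all $t\ge T'$.*
> 3. *If $X(t)=t\nu$ for all $t$, and $\nu$ has its unique maximum at $i$, then $q_i(t)=1$ for all large $t$.*

**The certificates.** Put $\theta_t=t^{3/4}$ and $K_t=t+1+\theta_t$. A *certificate* at time $t$ is a pair $(i,c)$, where $i$ is a contestant and $c=(c_j)_{j\ne i}\in[0,K_t]^m$. Write $u=\min_jc_j$. All certificates with $u=0$ are identified to a single point $o$, and the resulting compact space is called $W_t$.

We start at $o$ and maintain the following whenever $u>0$:

$$c_j\le X_i(t)-X_j(t)+t+1\qquad\text{for all }j\ne i.\tag{D.1}$$

The right-hand side is always at least 1, and at each time it grows by $1+\delta_i-\delta_j\ge0$.

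**The update.** At time $t$, keep $i$ and replace each $c_j$ by

$$\min\{K_t,\;c_j+\min(1,u)\,(1+\delta_i-\delta_j)\}.\tag{D.2}$$

This fixes $o$, is continuous, and preserves (D.1).

If $t=h!$ for an integer $h\ge1$, follow (D.2) with a *restart*. Its target $i^*$ is the remainder of $h$ on division by $m+1$. There are two cases.

- If $i=i^*$, replace each $c_j$ by $\max\{1,\min(1,u)\,c_j\}$.
- If $i\ne i^*$, let $\alpha$ be $u-t-2$ clipped to $[-1,1]$. Move to $(i,\alpha c)$ if $\alpha\ge0$, and to $(i^*,(-\alpha,\dots,-\alpha))$ if $\alpha\le0$.

The two formulas in the second case agree at $\alpha=0$, where both give $o$. Both cases send all certificates with $u=0$ to $(i^*,(1,\dots,1))$. So the restart is a continuous map of $W_t$. It preserves (D.1), since each new coordinate is at most 1 or at most the corresponding old one. It leaves any certificate with $u\ge t+3$ unchanged.

**The probabilities.** Let $q(0)$ be uniform. For $t\ge1$, let $\phi_t$ interpolate linearly between the values $\phi_t(0)=0$, $\phi_t(t+1)=\varepsilon$ and $\phi_t(t+1+\theta_t/2)=1$, and let it equal 1 thereafter. Given the certificate $(i,c)$, let $q(t)$ be proportional to the vector $r$ with

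$$r_i=1,\qquad r_j=1-\phi_t(u)\,c_j/K_t\quad(j\ne i).\tag{D.3}$$

This sends $o$ to the uniform vector and is continuous on $W_t$.

It is also one-to-one. If $u>0$, then $i$ is the unique largest coordinate of $q(t)$, so $q(t)$ determines $i$ and $r$. Next, $\min_{j\neq i}(1-r_j)=\phi_t(u)u/K_t$ is strictly increasing in $u$. So $r$ determines $u$, and then $c$. By compactness, the certificate is a continuous function of $q(t)$, and hence $q(t)$ can be updated as the lemma requires.

**Proof of (1).** If $u\le t+1$, every entry of $r$ lies in $[1-\varepsilon,1]$, and the bound holds for all contestants. If $u>t+1$, then (D.1) shows that $i$ is the unique leader, and (D.3) gives $q_i(t)\ge1/(m+1)$.

**Proof of (2).** Put $D_j(t)=X_i(t)-X_j(t)$. For $T\le s\le t$,

$$D_j(t)-D_j(s)\ge\gamma(t-s)-4t^{2/3}.\tag{D.4}$$

Choose a restart time $t_0=h!\ge T$ whose target is $i$. We take $h$ large, and it can be bounded in terms of $\gamma$, $T$ and $m$ alone. Then $i$ is the unique leader at $t_0$. By (D.1), a certificate for any other contestant has $u<t_0+1$, so it has $\alpha=-1$. Thus, whatever came before, after this restart we hold a certificate for $i$ with $u\ge1$.

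Put $\lambda_j(t)=c_j(t)-t-1$, so that $\lambda_j(t_0)\ge-t_0$. Until a later restart changes the certificate, $u$ stays at least 1 and (D.2) reads

$$\lambda_j(t)=\min\{\theta_t,\;\lambda_j(t-1)+D_j(t)-D_j(t-1)\}.\tag{D.5}$$

Unrolling this recursion and using (D.4), we get

$$\lambda_j(t)\ge\min\Big\{\gamma(t-t_0)-t_0,\;\min_{t_0<s\le t}\big(\theta_s+\gamma(t-s)\big)\Big\}-4t^{2/3}.$$

Suppose $t\ge(h+1)t_0$. For large $h$, the first term in braces is at least $\gamma t/2$. So are the terms with $s\le t/2$, and the remaining terms are at least $2^{-3/4}\theta_t$. Since $2^{-3/4}>1/2$ and $t^{2/3}=o(\theta_t)$, a large enough $h$ ensures

$$\lambda_j(t)\ge\theta_t/2\ge2.\tag{D.6}$$

The next restart occurs at time $(h+1)t_0$. By (D.6) it finds $u\ge t+3$ and changes nothing, and by induction the same is true of all later restarts. So (D.5) and (D.6) hold for all $t\ge(h+1)t_0$. At these times $\phi_t(u)=1$ and $r_j\le\theta_t/(2K_t)\le t^{-1/4}$ for $j\ne i$, which proves (2).

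**Proof of (3).** The preceding argument applies, so (D.5) holds for all large $t$, with $D_j(t)-D_j(t-1)\ge\gamma$ for some $\gamma>0$. Since $\theta_t-\theta_{t-1}\to0$, the gap $\theta_t-\lambda_j(t)$ eventually shrinks by at least $\gamma/2$ per step until it reaches 0, where it stays. From then on $c_j=K_t$ and $r_j=0$ for all $j\ne i$. ∎

## Appendix E. Construction of the matching rules

It remains to fit the certificates and the exact scores into one posterior and $d$ registers. We may assume $\varepsilon<1$. Divide the indices into $A=\{1,\dots,m\}$, a set $B$ of size $k-m\le d$, and a set $C$ of size $n-k\ge1$. Put $R=B\cup C$, and write $S=S(w)$ for a record $w$ of length $t$.

**The rule.** Apply the certificate lemma to the totals

$$X_0=\max_{i\in R}S_i,\qquad X_i=S_i\quad(i\in A),$$

whose increments lie in $[0,1]$. If $m=0$, simply put $q_0=1$.

Let $x$ be the probability vector on $C$ proportional to $\exp S_j$, and let $Y=\max_{j\in C}S_j$. Let $\beta$ be the probability vector on $R$ proportional to the weights

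$$\max\{0,\,1+S_i-X_0\}\quad(i\in B),\qquad x_j\max\{0,\,1+Y-X_0\}\quad(j\in C).$$

These weights sum to at least 1. Let $\hat p$ equal $q_i$ at each $i\in A$, and equal $q_0\beta$ on $R$.

The prior is $\hat p$ at $t=0$. For $t\ge1$, put $\eta_t=\exp(-t)/(2nt)$ and

$$f_j=\eta_t\Big(\frac{x_j}{\min_{l\in C}x_l}-1\Big)\quad(j\in C),\qquad f_i=0\quad(i\notin C).$$

The sum $\sigma=\sum_jf_j$ is at most $1/(2t)$, because $x_j/x_l\le\exp t$. The posterior is

$$p=f+(1-\sigma)\,\hat p.\tag{E.1}$$

The registers hold $S_i-Y$ for $i\in B$, and any unused registers hold 0.

**This is an updating rule.** On $C$, both $f_j+\eta_t$ and $\hat p_j$ are multiples of $x_j$, with factors that do not depend on $j$. So $p_j+\eta_t$ is a positive multiple of $x_j$, and the posterior determines $x$. With the registers, it determines all differences between totals within $R$.

These differences determine $f$ and $\sigma$, and then (E.1) determines $\hat p$ and $q$. Together with the next observation $e$, they also determine the next increment of $X_0$, which is $\max_{i\in R}(S_i-X_0+e_i)$. Thus the present state and $e$ determine the next state.

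The state is a continuous function of the record. Since $Q^{t+1}$ is compact, the map that sends a record to the pair consisting of its state at time $t$ and its last observation is a quotient map onto its image. The induced update function is therefore continuous.

**The order effect.** Rearranging a record changes none of $X$, $\beta$, $f$ and $\sigma$. So the total variation distance between the two posteriors is $1-\sigma$ times the distance between the two vectors $q$. This is 0 if $m=0$. Otherwise, part (1) of the certificate lemma shows that both vectors give at least $(1-\varepsilon)/(m+1)$ to the same leading contestant. Hence

$$\Omega\le1-\frac{1-\varepsilon}{m+1}\le\frac m{m+1}+\varepsilon.$$

**Uniform consistency.** Let $\mu$ be the vector of expected scores, and suppose $\mu_i$ leads by at least $\gamma$. By Hoeffding's inequality, the event

$$|S_j-t\mu_j|\le t^{2/3}\quad\text{for all }j\text{ and all }t\ge T$$

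fails with probability at most $2n\sum_{t\ge T}\exp(-2t^{1/3})$. This bound does not depend on the distribution and tends to 0 as $T\to\infty$.

On this event, part (2) of the certificate lemma applies with $\nu_0=\max_{j\in R}\mu_j$ and $\nu_j=\mu_j$ for $j\in A$. So the probability of the contestant containing $H_i$ tends to 1, uniformly. (If $m=0$, it is always 1.) If $i\in R$, then $S_i$ leads the other totals in $R$ by at least $\gamma t-2t^{2/3}$, so $\beta_i\to1$ uniformly as well. Since $\sigma\to0$, it follows that $p_i\to1$ uniformly on the event. Letting first $t$ and then $T$ tend to infinity gives uniform consistency.

**Ruling out.** Let an observation with its unique largest score at $i$ be repeated. By part (3) of the certificate lemma, $q$ is eventually concentrated on the contestant containing $H_i$. If $i\in B$, then $\beta$ is eventually concentrated on $i$. If $i\in C$, then $\beta$ is eventually concentrated on $C$. This leaves two cases for large $t$.

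- If $i\in C$, both $\hat p$ and $f$ vanish on $A\cup B$, which has $k$ members.
- If $i\notin C$, then $\hat p$ is concentrated on $i$. So $p$ vanishes at the other $k-1$ members of $A\cup B$, and also at a member of $C$ where $x_j$ is smallest, since $f_j=0$ there.

In both cases the posterior has at least $k$ zeros. ∎
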